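\documentclass[11pt]{article}
\usepackage{times}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,bbm,enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\newtheorem{theo}{Theorem}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{coro}[theo]{Corollary}
\newtheorem{remark}[theo]{Remark}
\newtheorem{const}[theo]{Construction}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbbm{1}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Pall}{\mathcal{P}_d}
\newcommand{\Phor}{\mathcal{P}_d^{\mathrm{hor}}}
\newcommand{\Phard}{\mathcal{P}_d^{\mathrm{hard}}}
\newcommand{\bk}{{\bm k}}
\newcommand{\bl}{{\bm l}}
\newcommand{\bv}{{\bm v}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}

\title{Sharp sample complexity of binary classification\\ under margin conditions in high dimensions}
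\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\normalsize
We determine how many samples are needed to learn a binary classifier on $[0,1]^d$ when $d$ is large, the input density is bounded by a constant $L$, and a geometric margin condition holds. No regularity of the decision boundary is required. If the mass within distance $\varepsilon$ of the boundary is at most $C\varepsilon^\gamma$, then reaching error $\delta$ takes $d^{s}$ samples, where
\[
s\sim \frac{2}{\pi^2}\Big(\frac{\min\{1,2^{\gamma-1}\}\,C}{\delta}\Big)^{2/\gamma}\log\frac1\delta
\]
as first $d\to\infty$ and then $\delta\to0$. The upper bound covers all measurable classifiers, and the lower bound already holds for Lipschitz horizon functions. For a hard margin, we find the exact power of $d$ at which learning starts to beat random guessing. The main tool is a new, sharp concentration inequality: $O(d^{m-1})$ bits describe any bounded $1$-Lipschitz function up to an error with the tails of a Gaussian of variance $1/(\pi^2m)$. We also prove that the curse of dimensionality is avoided if and only if $\log L=o(\sqrt d)$, and that statistical query algorithms cannot attain the optimal exponent.
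\end{abstract}

\section{Introduction}

Can a margin between two classes lift the curse of dimensionality? For a Lipschitz decision boundary in $[0,1]^d$ and a margin exponent $\gamma\ge1$, the known rate after $n$ samples is $n^{-\gamma/(\gamma+d-1)}$, up to logarithms \citep{KOK,GP}. Taken at face value, it says that the margin helps only when $\gamma$ is comparable to $d$. This has motivated further assumptions on the boundary, such as Barron regularity \citep{GPup}.

However, that rate describes the limit $n\to\infty$ with $d$ fixed, while the curse of dimensionality concerns sample sizes far below $2^d$. Here we study the same problem when $n$ is a power of $d$, and we obtain matching upper and lower bounds, including the leading constant. The answer is the same for Lipschitz boundaries as for arbitrary ones. What decides whether the curse occurs is the size of the input density.

\subsection{Statistical framework for binary classification}

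Let $\X:=[0,1]^d$ with $d\ge2$. We write $\lambda$ for Lebesgue measure on a unit cube of any dimension, $\norm{\cdot}_s$ for the norm of $L^s(\lambda)$, and $|\cdot|$ for the Euclidean norm. A classifier is a function $h=\one_\Omega$, where $\Omega\subset\X$ is a Borel set. We observe $S=((x^i,h(x^i)))_{i=1}^n$, where the $x^i$ are independent with an unknown law $\mu$. An estimator is a measurable map $(S,x)\mapsto\hat h_S(x)\in\{0,1\}$. For a set $\mathcal P$ of pairs $(h,\mu)$, the minimax risk and the sample complexity are
\[
\I_n(\mathcal P):=\inf_{\hat h}\sup_{(h,\mu)\in\mathcal P}\E\,\mu(\hat h_S\neq h),
\qquad
N_\delta(\mathcal P):=\min\{n:\I_n(\mathcal P)\le\delta\}.
\]
We denote by $\bm\lambda$ the product of $\lambda$ and the uniform law on $\{0,1\}$, and by $[t]_a^b$ the point of $[a,b]$ nearest to $t$. Throughout, $m$ is a positive integer and
\[
\Psi(t):=\frac1{\sqrt{2\pi}}\int_t^\infty e^{-s^2/2}\,ds,\qquad \kappa:=\pi\sqrt m .
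\]

\subsection{Conditions}

Let $\partial\Omega$ be the boundary of $\Omega$ relative to $\X$, and let $B^h_\varepsilon:=\{x\in\X:\dist(x,\partial\Omega)\le\varepsilon\}$. We use the following conditions on $(h,\mu)$.
\begin{enumerate}[label=C\arabic*)]
\item\label{dens} Bounded density: $\mu\le L\lambda$.
\item\label{marg} Geometric margin with exponent $\gamma>0$: $\mu(B^h_\varepsilon)\le C\varepsilon^\gamma$ for all $\varepsilon>0$.
\item\label{hard} Hard margin of width $\rho>0$: $\mu(B^h_\rho)=0$.
\end{enumerate}
Conditions \ref{dens} and \ref{marg} are those of \citet{GP}; see also \citet[Chapter 8]{SC}. In \citet{GP}, the constants $L$ and $C$ may vary with the pair. We fix them, in order to follow the dependence on $d$.

\subsection{Function classes}

\begin{itemize}
\item \textbf{Arbitrary classifiers.} $\Pall$ is the set of all pairs satisfying \ref{dens} and \ref{marg}, and $\Phard$ is the set of all pairs satisfying \ref{dens} and \ref{hard}.
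\item \textbf{Lipschitz horizon functions.} Write $x=(z,x_d)$ with $z\in[0,1]^{d-1}$. The set $\Phor$ consists of the pairs with $h(x)=\one_{b(z)\le x_d}$ for a Lipschitz function $b:[0,1]^{d-1}\to[0,1]$, such that \ref{dens} holds and \ref{marg} holds with the whole graph of $b$ in place of $\partial\Omega$.
\end{itemize}
The graph contains $\partial\Omega$, so $\Phor\subset\Pall$. Our results apply to every class between these two, including horizon functions with H\"older continuous boundaries of any exponent $\alpha\in(0,1]$.

\subsection{Previous works and our contribution}

Under \ref{marg}, upper bounds for neural network classifiers were proved by \citet{KOK} for H\"older boundaries and by \citet{GPup} for Barron boundaries. The lower bounds of \citet{GP} are our starting point. Their constants decay exponentially in $d$; in the H\"older case they contain the factor $2^{-5(d-1)/\alpha}$. They therefore leave open what happens when $n$ is polynomial in $d$.

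In that regime, the closest work concerns polynomial approximation in $L^2$. \citet{KOS} learn sets of bounded Gaussian surface area from polynomially many samples. \citet{HSSV} approximate Lipschitz functions on the cube by trigonometric polynomials of dimension-free degree. \citet{BK} study the $L^2$ entropy and the learning of Lipschitz functions under log-concave measures. Plateaus of the risk between consecutive powers of $d$ are known for kernel regression \citep{GMMM}. Algorithms that compete with classifiers robust to perturbations are studied by \citet{CKKMS} and \citet{LMV}.

The bare fact that polynomially many samples suffice follows from such $L^2$ arguments, and we do not claim it as new. A margin condition, however, calls for the \emph{tails} of the approximation error. Our main contribution is to determine these tails exactly (Theorem~\ref{conc}). For classification, we obtain the following.

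\begin{itemize}[leftmargin=*]
\item Let $d^{m-1}\ll n\ll d^m$. Approximating the signed distance to $\partial\Omega$ in $L^2$ and applying Chebyshev's inequality gives a risk of order $m^{-\gamma/(\gamma+2)}$. We show that the minimax risk, as $d\to\infty$ and then $m\to\infty$, is
\begin{equation}\label{rate}
(1+o(1))\,c_\gamma C\Big(\frac{\gamma\log m}{\pi^2m}\Big)^{\gamma/2},\qquad c_\gamma:=\min\{1,2^{\gamma-1}\}.
\end{equation}
\item Under a hard margin, we compute the integer $m_*$ such that beating random guessing takes of the order of $d^{m_*}$ samples. It grows like $2\log L/(\pi\rho)^2$.
\item If $L$ grows with $d$, then the sample complexity is subexponential exactly when $\log L=o(\sqrt d)$. This threshold does not depend on $\gamma$.
\item Under a hard margin, a convex program with $d^{O((\log L)^2/\rho^2)}$ variables reaches any fixed accuracy. Statistical query algorithms cannot avoid the square on $\log L$, although the optimal estimator does.
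\end{itemize}

\section{Main results}

Our first result is about Lipschitz functions. Concentration of measure says that such a function has Gaussian fluctuations around a single number. We show that $O(d^{m-1})$ bits of information about the function reduce these fluctuations to standard deviation $1/(\pi\sqrt m)$.

\begin{theo}\label{conc}
Let $m\ge2$ and $R,\eta>0$. There is a constant $A=A(m,R,\eta)$ such that, for every $d$, there is a set $\mathcal G_d$ of at most $\exp(Ad^{m-1})$ Borel functions on $\X$ with the following property. For every $1$-Lipschitz $u:\X\to[-R,R]$, some $g\in\mathcal G_d$ satisfies
\begin{equation}\label{eqconc}
\lambda\big(g\in I,\ \pm(u-g)>t+\eta\big)\le\Psi(\pi\sqrt m\,t)\,\lambda(g\in I)+\eta
\end{equation}
for both signs, all $t\ge0$ and all intervals $I\subseteq\R$.
\end{theo}

Each $g\in\mathcal G_d$ is a nonlinear function of boundedly many trigonometric polynomials, whose terms involve at most $m-1$ variables each. In contrast with higher-order concentration inequalities \citep{AW}, nothing is assumed about higher derivatives of $u$.

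Applying Theorem~\ref{conc} to the signed distance from the decision boundary gives the upper bound in the next theorem. Here and below, $n$ depends on $d$, and the other parameters are fixed unless stated otherwise.

\begin{theo}\label{main}
Let $\gamma>0$, $C\ge4^\gamma$, $L\ge2$ and $m\ge2$.
\begin{enumerate}[label=\roman*)]
\item If $n/d^{m-1}\to\infty$, then
\[
\limsup_{d\to\infty}\I_n(\Pall)\le\inf_{r>0}\big\{c_\gamma Cr^\gamma+2L\,\Psi(\pi\sqrt m\,r)\big\}.
\]
\item If $n/d^{m}\to0$, then
\[
\liminf_{d\to\infty}\I_n(\Phor)\ge\sup_{0<r\le1/24}\min\Big\{\frac12,\ \frac{c_\gamma Cr^\gamma}{(1+144r^2)^{\gamma/2}},\ \frac{L\,\Psi(\pi\sqrt m\,r)}{12\max\{1,\gamma\}}\Big\}.
\]
\end{enumerate}
As $m\to\infty$, both right-hand sides are of the form \eqref{rate}.
\end{theo}

The boundaries used in ii) have Lipschitz constant $1/(12r)$, independent of $d$. Solving for $m$ gives the sample complexity.

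\begin{coro}\label{coro}
Let $\gamma,C,L$ be as in Theorem~\ref{main}, and let $\Phor\subseteq\mathcal Q_d\subseteq\Pall$. Then the lower and upper limits of $\log N_\delta(\mathcal Q_d)/\log d$ as $d\to\infty$ are both equal to
\[
(1+o(1))\,\frac2{\pi^2}\Big(\frac{c_\gamma C}{\delta}\Big)^{2/\gamma}\log\frac1\delta\qquad\text{as }\delta\to0.
\]
\end{coro}

For a hard margin, we obtain an exact statement at each finite $m$.

\begin{theo}\label{hardthm}
Let $\rho>0$, $L>1$ and $\beta_m:=L\,\Psi(\pi\sqrt m\,\rho)$.
\begin{enumerate}[label=\roman*)]
\item If $m\ge2$ and $n/d^{m-1}\to\infty$, then $\limsup_d\I_n(\Phard)\le\beta_m$.
\item If $n/d^m\to0$ and $\beta_m>1/2$, then $\liminf_d\I_n(\Phard)\ge1/2$.
\item If $n/d^m\to0$, $\rho\le1/8$ and $L\ge2$, then $\liminf_d\I_n(\Phard)\ge\min\{1/2,\beta_m/4\}$.
\end{enumerate}
In particular, suppose that $\big(\Psi^{-1}(\tfrac1{2L})/(\pi\rho)\big)^2$ exceeds $1$ and is not an integer, and let $m_*$ be its integer part. Then the risk is at least $1/2-o(1)$ for $n\ll d^{m_*}$, and its upper limit is less than $1/2$ for $n\gg d^{m_*}$.
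\end{theo}

\begin{remark}
Theorem~\ref{conc} is sharp at every $t>0$. The factor $\Psi(\pi\sqrt m\,t)$ cannot be replaced, for all $\eta$, by a fixed smaller number, even if $\exp(o(d^m))$ functions are allowed. Otherwise the proof of part i) would contradict part ii), for $\rho$ slightly above $t$ and a suitable $L$.
\end{remark}

The next result holds for all $d$ and $n$, and lets the density bound grow. Let $E_M$ be the span of the functions $\prod_i\cos(\pi k_ix_i)$ with $\bk\in\mathbb N_0^d$ and $|\bk|^2\le M$.

\begin{theo}\label{curse}
Let $\gamma>0$ and $C\ge4^\gamma$.
\begin{enumerate}[label=\roman*)]
\item Let $M\in\mathbb N$, and let $\hat g$ minimize $\sum_i|g(x^i)-(2h(x^i)-1)|$ over all $g\in E_M$ with $\norm g_2\le1$. Under \ref{dens}, the estimator $\hat h_S=\one_{\hat g>0}$ satisfies, for every $r>0$,
\[
\E\,\mu(\hat h_S\ne h)\le2\mu(B_r^h)+3\sqrt L\,e^{-\pi r\sqrt M/2}+2\sqrt{\frac Ln\binom{d+M}{M}} .
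\]
\item If $1\le k\le d-1$ and $L\ge4e^{9\sqrt k}$, then $\I_n(\Phor)\ge\frac12-n\,e^{9\sqrt k-k}$.
\end{enumerate}
Consequently, if $L=L_d\ge2$, $0<\delta<1/2$ and $\Phor\subseteq\mathcal Q_d\subseteq\Pall$, then
\[
\log N_\delta(\mathcal Q_d)=o(d)\quad\text{if and only if}\quad\log L_d=o(\sqrt d).
\]
\end{theo}

Under \ref{hard}, part i) asks for $M$ of order $(\log L)^2/\rho^2$, while the optimal exponent in Theorem~\ref{hardthm} has order $(\log L)/\rho^2$. This gap has a computational explanation. A statistical query algorithm \citep{Kearns} with tolerance $\tau$ adaptively chooses $Q\ge1$ functions $\psi:\X\times\{0,1\}\to[-1,1]$. For each of them, it receives a number within $\tau$ of $\int\psi(x,h(x))\,d\mu$. It then outputs a classifier.

\begin{theo}\label{sq}
There are absolute constants $c,L_0>0$ such that the following holds for $0<\rho\le1$, $L\ge L_0$ and $d\ge d_0(\rho,L)$. Suppose that a statistical query algorithm, possibly randomized, attains error less than $1/2-\tau$ with probability at least $1/2$, for every pair in $\Phard$ and every valid way of answering its queries. Then
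\[
Q\,\tau^{-2}\ge d^{\,c(\log L)^2/\rho^2}.
\]
\end{theo}

To prove Theorem~\ref{conc}, we approximate $u$ by a function of boundedly many trigonometric polynomials of two kinds. Those of the first kind have order less than $m$ and can be encoded. Those of the second kind have order at least $m$ and are uncorrelated with products of polynomials of lower order. We show that the latter have almost orthogonal gradients of almost constant length, at least $\pi\sqrt m$. In the limit they become Gaussian variables, independent of the first kind, in which $u$ has Lipschitz constant $1/(\pi\sqrt m)$. Gaussian isoperimetry then applies conditionally on the first kind. The matching lower bounds come from a single random polynomial of order $m$.

\begin{remark}
We add three comments on the scope of these results.
\begin{enumerate}
\item The upper bounds in Theorems~\ref{main} and~\ref{hardthm} also hold for the excess risk under arbitrary label noise, with $h$ the Bayes classifier; see Section~\ref{upper}.
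\item The constant $A$ comes from a compactness argument. Thus Theorems~\ref{main} and~\ref{hardthm} do not say how large $d$ must be. They also do not describe the transition inside the windows $n\asymp d^m$.
\item A density bound independent of $d$ is a strong assumption. Theorem~\ref{curse} shows exactly how far it can be relaxed before the curse returns.
\end{enumerate}
\end{remark}

\begin{remark}
Several ingredients are borrowed. Decompositions of Gaussian polynomials into almost Gaussian pieces are due to \citet{Kane} and \citet{DS}; Lemmas~\ref{grad} and~\ref{dense} are a version for the cube that keeps track of Euclidean gradients. The passage from constant gradients to normality follows \citet{NO}. Theorem~\ref{curse} uses the $L^1$ regression of \citet{KKMS}, the weighted energy method of \citet{Davies}, and the random partitions of \citet{CCGGP}. The counting argument for Theorem~\ref{sq} goes back to \citet{BFJKMR}.
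\end{remark}

\appendix

\section{Auxiliary results}

We use three standard facts about Gaussian variables. Let $Z$ be a standard Gaussian vector, let $H$ be $K$-Lipschitz, and let $t\ge0$. The isoperimetric inequality \citep{Borell,ST} gives, for any median $H_0$ of $H(Z)$,
\begin{equation}\label{iso}
\PP\big(\pm(H(Z)-H_0)>t\big)\le\Psi(t/K).
\end{equation}
Also, $\PP(|H(Z)-\E H(Z)|>t)\le2e^{-t^2/(2K^2)}$ \citep{BLM}. Finally, an $a\times b$ matrix of independent standard Gaussians has expected operator norm at most $\sqrt a+\sqrt b$ \citep{Ver}.

\subsection{Trigonometric polynomials of bounded order}\label{trig}

Let $e_0=1$ and $e_a(t)=\sqrt2\cos(\pi at)$ for $a\ge1$. The functions $e_\bk(x)=\prod_ie_{k_i}(x_i)$, $\bk\in\mathbb N_0^d$, form an orthonormal basis of $L^2(\lambda)$. They have zero normal derivative on the faces of $\X$ and satisfy $-\Delta e_\bk=\pi^2|\bk|^2e_\bk$. The \emph{order} of $\bk$ is the number of its nonzero entries. We write $\bk\perp\bl$ if $\bk$ and $\bl$ have disjoint supports.

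Let $V_d(j,K)$ be the span of the $e_\bk$ of order at most $j$ with all $k_i\le K$. Its dimension is at most $(1+Kd)^j$. Products of elements of $V_d(j,K)$ and $V_d(j',K')$ lie in $V_d(j+j',K+K')$. We first record a form of the inequality of \citet{Bonami}.

\begin{lem}\label{mom}
For $p\in V_d(j,K)$ and $s<\infty$, we have $\norm p_s\le c(j,K,s)\norm p_2$.
\end{lem}

\begin{proof}
Write $p=p_0+v$ with $v=\sum_{a=1}^Ke_a(x_d)p_a$, where $p_0,\dots,p_K$ do not depend on $x_d$. Since $\int p_0^3v=0$ and $4p_0v^3\le2p_0^2v^2+2v^4$,
\[
\norm p_4^4\le\int(p_0^4+8p_0^2v^2+3v^4)\le(\norm{p_0}_4^2+4\norm v_4^2)^2 .
\]
Moreover $v^2\le2K\sum_{a\ge1}p_a^2$. Hence $\norm p_4^2\le\norm{p_0}_4^2+8K\sum_{a\ge1}\norm{p_a}_4^2$, and induction on $d$ gives $\norm p_4^2\le(8K)^j\norm p_2^2$. Applying this to $p^2,p^4,\dots$ proves the claim.
\end{proof}

Fix a sequence of dimensions $(d_\nu)_{\nu\in\mathbb N}$ and a free ultrafilter $\mathcal U$ on $\mathbb N$. All limits in $\nu$ are taken along $\mathcal U$. Let $\A_j$ be the set of sequences $p=(p_\nu)$ with $\sup_\nu\norm{p_\nu}_2<\infty$ and $p_\nu\in V_{d_\nu}(j,K)$ for some $K$ independent of $\nu$. Put
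\[
\A:=\bigcup_j\A_j,\qquad\norm p_s:=\lim_\nu\norm{p_\nu}_s,\qquad\langle p,q\rangle:=\lim_\nu\int p_\nu q_\nu\,d\lambda .
\]
A sequence is \emph{null} if $\norm p_2=0$. By Lemma~\ref{mom}, $\A$ is an algebra in which the null sequences form an ideal. We identify sequences whose difference is null, and we often omit the index $\nu$.

Let $W_{j,\ell}\subset\A_j$ consist of the sequences that involve only indices $\bk$ of order exactly $j$ with $|\bk|^2=\ell$. Here $\ell\ge j$. Each $W_{j,\ell}$ is an ultraproduct of Hilbert spaces, hence a Hilbert space. These spaces are mutually orthogonal, and every element of $\A$ is a finite sum of their elements.

Define a bilinear operation by $e_\bk\diamond e_\bl=e_{\bk+\bl}$ if $\bk\perp\bl$, and $e_\bk\diamond e_\bl=0$ otherwise. For $q\in W_{j_1,\ell_1}$ and $q'\in W_{j_2,\ell_2}$, the sequence $q\diamond q'$ is the part of $qq'$ of order $j_1+j_2$. Therefore
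\begin{equation}\label{diamond}
q\diamond q'\in W_{j_1+j_2,\ell_1+\ell_2},\qquad qq'-q\diamond q'\in\A_{j_1+j_2-1}.
\end{equation}
For $j\ge2$, let $D_{j,\ell}\subset W_{j,\ell}$ be the closed span of all such $q\diamond q'$ with $j_1,j_2\ge1$, $j_1+j_2=j$ and $\ell_1+\ell_2=\ell$. We call $p\in W_{j,\ell}$ \emph{regular of order $j$} if it is orthogonal to $D_{j,\ell}$.

\begin{lem}\label{grad}
If $p\in W_{j,\ell}$ is regular and $q\in\A_j$, then $\nabla p\cdot\nabla q-\pi^2\ell\,\langle p,q\rangle$ is null.
\end{lem}

\begin{proof}
We may assume that $q\in W_{j',\ell'}$ with $j'\le j$. Write $p=\sum a_\bk e_\bk$ and $q=\sum b_\bl e_\bl$. Consider the matrix
\[
\mathsf A_{\bk,\bv}:=a_{\bk+\bv}\one_{\bk\perp\bv},\qquad\bk\ne0,\ \bv\ne0 .
\]
It splits into boundedly many blocks according to the order and the length of $\bk$. The bilinear form of each block is $(f,f')\mapsto\int p\,(f\diamond f')$. Taking for $f,f'$ the top singular vectors of a block, we see that regularity implies $\lim\norm{\mathsf A}_{\rm op}=0$.

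We claim that
\begin{equation}\label{product}
pq-p\diamond q-\langle p,q\rangle\quad\text{is null.}
\end{equation}
Put $e_\bk\star e_\bl:=\prod_i\big(e_{k_i}(x_i)e_{l_i}(x_i)-\one_{k_i=l_i\ne0}\big)$. Expanding $pq$ coordinate by coordinate gives
\[
pq=\sum_{\bk,\bl}(a_\bk b_\bl+c_{\bk,\bl})\,e_\bk\star e_\bl,
\qquad
c_{\bk,\bl}:=\sum_{\bv\ne0,\ \bv\perp\bk,\ \bv\perp\bl}a_{\bk+\bv}\,b_{\bl+\bv}.
\]
The function $e_\bk\star e_\bl$ is a product of bounded mean-zero functions, one for each variable in $\supp\bk\cup\supp\bl$. So pairs with different unions give orthogonal functions, and only boundedly many pairs share a union. It follows that a collection of terms is null as soon as the sum of its squared coefficients tends to zero. There are four collections.
\begin{itemize}
\item The terms $a_\bk b_\bl$ with $\bk\perp\bl$ add up to $p\diamond q$.
\item Since $j\ge2$, for each coordinate $i$ and each $t\ge1$ the sum $\sum_{\bk:k_i=t}a_\bk^2$ is the squared length of a row of $\mathsf A$. Hence the remaining terms $a_\bk b_\bl$ satisfy
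\[
\sum_{\bk\not\perp\bl}a_\bk^2b_\bl^2\le\sum_\bl b_\bl^2\sum_{i\in\supp\bl}\ \sum_{\bk:k_i\ne0}a_\bk^2\le j\ell\,\norm{\mathsf A}_{\rm op}^2\norm q_2^2\to0 .
\]
\item For $\bk\ne0$ we have $c_{\bk,\bl}=(\mathsf{AB})_{\bk,\bl}$, where $\mathsf B_{\bv,\bl}:=b_{\bl+\bv}\one_{\bv\perp\bl}$. Each coefficient of $q$ occurs at most $2^j$ times in $\mathsf B$. Hence $\sum_{\bk\ne0,\bl}c_{\bk,\bl}^2\le2^j\norm{\mathsf A}_{\rm op}^2\norm q_2^2\to0$.
\item In $c_{0,\bl}$, only indices $\bv$ of order $j$ contribute. As $j'\le j$, this forces $\bl=0$, and $c_{0,0}=\int pq$.
\end{itemize}
This proves \eqref{product}. Now $2\nabla p\cdot\nabla q=(\Delta+\pi^2(\ell+\ell'))(pq)$. The operator on the right annihilates $p\diamond q$ and maps null sequences in $\A$ to null sequences. Since $\langle p,q\rangle=0$ unless $\ell'=\ell$, the lemma follows.
\end{proof}

\begin{lem}\label{dense}
Let $m\ge2$. The algebra $\mathcal B$ generated by $\A_{m-1}$ and the regular sequences of order at least $m$ is dense in $\A$ for $\norm\cdot_2$.
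\end{lem}

\begin{proof}
Let $\overline{\mathcal B}$ be the set of $p\in\A$ that can be approximated by elements of $\mathcal B$ in $\norm\cdot_s$, for every $s<\infty$. By H\"older's inequality, it is an algebra. It contains $\A_{m-1}$.

Suppose that $j\ge m$ and $\A_{j-1}\subset\overline{\mathcal B}$. By \eqref{diamond}, the generators $q\diamond q'$ of $D_{j,\ell}$ lie in $\overline{\mathcal B}$. By Lemma~\ref{mom}, convergence in $W_{j,\ell}$ implies convergence in every $\norm\cdot_s$. Hence $D_{j,\ell}\subset\overline{\mathcal B}$. Its orthogonal complement in $W_{j,\ell}$ lies in $\mathcal B$ by definition. Thus $W_{j,\ell}\subset\overline{\mathcal B}$ for every $\ell$, and so $\A_j\subset\overline{\mathcal B}$.
\end{proof}

\subsection{A random Lipschitz function}

The lower bounds in Theorems~\ref{main} and~\ref{hardthm} use the following construction.

\begin{const}\label{constr}
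Fix $m\ge1$ and $r>0$, and let $k:=\lfloor(d-1)/m\rfloor$. Divide the first $mk$ coordinates of $z\in[0,1]^{d-1}$ into $m$ blocks $(z_{j,i})_{i\le k}$, and put $c_j(z):=(\sqrt2\cos(\pi z_{j,i}))_{i\le k}$. Let $\theta$ be an $m$-linear form on $\R^k$ with $k^m$ independent standard Gaussian coefficients. Define
\[
p_\theta(z):=\frac{\theta[c_1(z),\dots,c_m(z)]}{\kappa\,k^{m/2}},\qquad
u_\theta(z):=\min_{z'\in[0,1]^{d-1}}\big\{[p_\theta(z')]_{-2r}^{2r}+|z-z'|\big\},
\]
and $s_\theta:=\one_{u_\theta>r}-\one_{u_\theta<-r}$. For every $\theta$, the function $u_\theta$ is $1$-Lipschitz.
\end{const}

\begin{lem}\label{lowlem}
In Construction~\ref{constr}, the following statements hold as $d\to\infty$.
\begin{enumerate}[label=\arabic*)]
\item Both $\lambda(s_\theta=1)$ and $\lambda(s_\theta=-1)$ converge in probability to $\Psi(\kappa r)$.
\item Fix $a>0$, $L\ge1$ and a probability density $w$ on $[0,1]$. For $\theta$ in events $\Theta_d$ of probability tending to $1$, let $(h_\theta,\mu_\theta)$ be a pair in a class $\mathcal Q_d$ that depends measurably on $\theta$ and satisfies \ref{dens}. Suppose that, wherever $w(x_d)s_\theta(z)\ne0$,
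\[
1-2h_\theta(x)=s_\theta(z)\qquad\text{and}\qquad\frac{d\mu_\theta}{d\lambda}(x)\ge\frac{a\,w(x_d)}{\Psi(\kappa r)} .
\]
If $n/d^m\to0$, then $\liminf_d\I_n(\mathcal Q_d)\ge a$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $z$ be uniform and independent of $\theta$. We first show that, in probability,
\begin{equation}\label{linear}
\sup_{|z'-z|\le4r}\big|p_\theta(z')-p_\theta(z)-\nabla p_\theta(z)\cdot(z'-z)\big|\to0,
\qquad|\nabla p_\theta(z)|\to1 .
\end{equation}
Put $\xi_j:=c_j(z')-c_j(z)$, so that $|\xi_j|\le4\sqrt2\pi r$. By multilinearity,
\[
p_\theta(z')=\sum_{J\subseteq\{1,\dots,m\}}T_J[(\xi_j)_{j\in J}],
\]
where $T_J$ is obtained from $\kappa^{-1}k^{-m/2}\theta$ by inserting $c_j(z)$ for $j\notin J$. Given $z$, the coefficients of $T_J$ are independent centered Gaussians of variance
\[
\kappa^{-2}k^{-|J|}\prod_{j\notin J}\frac{|c_j(z)|^2}{k}.
\]
Each factor $|c_j(z)|^2/k$ is at most $2$ and tends to $1$ in probability.

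For $|J|\ge2$, view $T_J$ as a $k\times k^{|J|-1}$ matrix. Its expected operator norm is $O(k^{-1/2})$, so these terms vanish uniformly in $z'$. For $J=\{j\}$, replacing $\xi_j$ by its linearization changes the term by at most $\pi^2(4r)^2\max_i|(T_{\{j\}})_i|$. This has expectation $O(\sqrt{(\log k)/k})$. Finally, by the law of large numbers,
\[
|\nabla p_\theta(z)|^2=\sum_{j=1}^m\sum_{i=1}^k(T_{\{j\}})_i^2\;2\pi^2\sin^2(\pi z_{j,i})\to\frac{m\pi^2}{\kappa^2}=1 .
\]
This proves \eqref{linear}.

The minimum defining $u_\theta(z)$ is attained within distance $4r$ of $z$. So \eqref{linear} implies that $u_\theta(z)-[p_\theta(z)]_{-2r}^{2r}\to0$ in probability. Moreover, $p_\theta(z)=T_\emptyset$ converges in law to a centered Gaussian of variance $\kappa^{-2}$. Hence $\E\,\lambda(s_\theta=\pm1)\to\Psi(\kappa r)$. It also follows that, for every $\eta>0$, there is an odd Lipschitz function $\psi:\R\to[-1,1]$ with
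\begin{equation}\label{smooth}
\limsup_d\E\norm{s_\theta-\psi(p_\theta)}_1\le\eta .
\end{equation}

By orthonormality, $\norm{p_\theta-p_{\theta'}}_2=\kappa^{-1}k^{-m/2}|\theta-\theta'|$. Gaussian concentration therefore gives, for every Lipschitz $\chi:\R\to\R$ and every Borel function $v$ with $|v|\le1$,
\begin{equation}\label{gc}
\PP\Big(\Big|\int v\,\chi(p_\theta)-\E\int v\,\chi(p_\theta)\Big|>\eta\Big)\le2e^{-ck^m},
\end{equation}
where $c>0$ does not depend on $v$ or $d$. Take $v=1$, and let $\chi$ be the positive or the negative part of $\psi$. Together with \eqref{smooth}, this proves 1), since $\eta$ is arbitrary.

For 2), fix an estimator and put $v_S(z):=\int_0^1w(t)(1-2\hat h_S(z,t))\,dt\in[-1,1]$. For $\theta\in\Theta_d$, the hypotheses give
\begin{equation}\label{risk}
\mu_\theta(\hat h_S\ne h_\theta)\ge\frac a{2\Psi(\kappa r)}\int\big(|s_\theta|-v_Ss_\theta\big).
\end{equation}
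For any fixed $S$, the integral $\int v_S\psi(p_\theta)$ has mean zero, because it is odd in $\theta$. Given $\theta\in\Theta_d$, the law of the sample has density at most $(2L)^n$ with respect to $\bm\lambda^{\otimes n}$. By Fubini's theorem and \eqref{gc}, under the joint law of $(\theta,S)$,
\[
\PP\Big(\theta\in\Theta_d,\ \Big|\int v_S\,\psi(p_\theta)\Big|>\eta\Big)\le2(2L)^ne^{-ck^m}\to0 .
\]
We integrate \eqref{risk} over $S$ and over $\theta\in\Theta_d$, and use 1) and \eqref{smooth}. The result is at least $a-a\eta/\Psi(\kappa r)-o(1)$, uniformly over estimators. Letting $\eta\to0$ finishes the proof.
\end{proof}

\section{Proof of Theorem \ref{conc}}

Put $\zeta:=\eta^2/16$. Let $\mathcal D$ be the set of laws of bounded pairs of real random variables $(F,V)$ such that $V\in\eta\mathbb Z$ and
\begin{equation}\label{defD}
\PP\big(\pm(F-V)>t+\eta/2\ \big|\ V\big)\le\Psi(\kappa t)\qquad\text{for all }t\ge0 .
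\end{equation}
We compare laws on $\R^2$ in the Wasserstein distance $\mathsf W$, which is the infimum of $\E(|F-F'|+|V-V'|)$ over all couplings. Functions on $\X$ are regarded as random variables under $\lambda$.

Fix bounded Lipschitz functions $G_i:\R^{T_i}\to\R$, $i\in\mathbb N$, which include a uniformly dense subset of $C_c(\R^T)$ for every $T$. Define
\[
\mathcal E_{d,\nu}:=\big\{G_i(q_1,\dots,q_{T_i}):\ i\le\nu,\ q_b\in V_d(m-1,\nu),\ \norm{q_b}_2\le\nu\big\}.
\]

\medskip\noindent\textbf{Claim.} \emph{There is a $\nu$ such that, for every $d$ and every $1$-Lipschitz $u:\X\to[-R,R]$, some $g\in\mathcal E_{d,\nu}$ satisfies $\mathsf W(\mathrm{law}(u,g),\mathcal D)<3\zeta$.}

\medskip
Suppose that the claim fails, and choose a counterexample $(d_\nu,u_\nu)$ for each $\nu$. We use the notation of Section~\ref{trig} for this sequence of dimensions.

\medskip\noindent\emph{Step 1: decomposition.} The coefficients of $u$ satisfy $\sum\pi^2|\bk|^2\hat u_\bk^2=\int|\nabla u|^2\le1$. So the projection of $u$ onto $E_M$ is within $1/(\pi\sqrt M)$ of $u$ in $L^2$, and it defines an element of $\A$. By Lemma~\ref{dense}, there are $q=(q_1,\dots,q_T)$ in $\A_{m-1}$, regular sequences $p=(p_1,\dots,p_J)$ of orders at least $m$, and a polynomial $P$, such that
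\begin{equation}\label{approx}
\lim_\nu\norm{u-P(q,p)}_2\le\zeta .
\end{equation}
By orthogonalizing within each $W_{j,\ell}$, we may assume that the $p_a$ are orthonormal. Write $-\Delta p_a=\omega_ap_a$, so that $\omega_a\ge\pi^2m=\kappa^2$. We apply Lemma~\ref{grad} to each pair, with the sequence of higher order in the first place. This gives, in $L^2$,
\begin{equation}\label{gram}
\nabla p_a\cdot\nabla p_b\to\omega_a\one_{a=b},\qquad\nabla p_a\cdot\nabla q_b\to0 .
\end{equation}
The laws of $(u,q,p)$ have bounded second moments. Hence they converge weakly along $\mathcal U$ to the law of a triple $(F,Y,Z)$ with values in $[-R,R]\times\R^T\times\R^J$.

\medskip\noindent\emph{Step 2: the limit is conditionally Gaussian.} Let $\phi(y,z)$ be a bounded $C^1$ function with bounded gradient, and let $f$ be either $1$ or $u$. Since $p_a$ has zero normal derivative,
\[
\int\nabla\big(f\,\phi(q,p)\big)\cdot\nabla p_a=\omega_a\int f\,\phi(q,p)\,p_a .
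\]
We expand the left-hand side by the chain rule and use \eqref{gram}. On the right-hand side, we use the uniform integrability of $p_a$. The two choices of $f$ give
\begin{align}
\E\big[Z_a\phi-\partial_{z_a}\phi\big]&=0,\label{stein}\\
\E\big[F\,(Z_a\phi-\partial_{z_a}\phi)\big]&=\omega_a^{-1}\lim_\nu\int\phi(q,p)\,\nabla u\cdot\nabla p_a,\label{stein2}
\end{align}
where $\phi$ is evaluated at $(Y,Z)$ on the left. Taking $\phi=e^{i(s\cdot y+t\cdot z)}$ in \eqref{stein} shows that the characteristic function $\chi(s,t)$ of $(Y,Z)$ satisfies $\partial_{t_a}\chi=-t_a\chi$. Hence $\chi(s,t)=\chi(s,0)e^{-|t|^2/2}$. In other words, $Z$ is a standard Gaussian vector independent of $Y$.

\medskip\noindent\emph{Step 3: the Lipschitz constant improves.} Let $H(y,z):=\E[F\mid Y=y,Z=z]$. Take a vector field $\bm\phi=(\phi_1,\dots,\phi_J)$ whose components are as in Step 2. Summing \eqref{stein2} over $a$, and using $|\nabla u|\le1$ and \eqref{gram}, we get
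\begin{align*}
\E\big[H(Y,Z)\,(Z\cdot\bm\phi-\operatorname{div}_z\bm\phi)\big]
&\le\lim_\nu\int\Big|\sum_a\omega_a^{-1}\phi_a(q,p)\nabla p_a\Big|\\
&=\E\Big(\sum_a\omega_a^{-1}\phi_a^2\Big)^{1/2}\le\kappa^{-1}\E|\bm\phi| .
\end{align*}
Let $\varphi$ be the density of $Z$. Choose $\bm\phi(y,z)=\sigma(y)\bm\psi(z)/\varphi(z)$, where $0\le\sigma\in C_c^1(\R^T)$ and $\bm\psi\in C^1_c(\R^J;\R^J)$. As $\sigma$ is arbitrary,
\[
-\int H(y,z)\operatorname{div}\bm\psi(z)\,dz\le\kappa^{-1}\int|\bm\psi(z)|\,dz
\]
for almost every $y$ with respect to the law of $Y$. By separability, one null set serves for all $\bm\psi$. Off this set, the distributional gradient of $H(y,\cdot)$ is bounded by $1/\kappa$. So $H(y,\cdot)$ agrees almost everywhere with a $(1/\kappa)$-Lipschitz function. (If $J=0$, Steps 2 and 3 are not needed.)

\medskip\noindent\emph{Step 4: proof of the claim.} Let $H_0(y)$ be the smallest median of $H(y,Z)$, and let $V$ be $H_0(Y)$ rounded to a nearest point of $\eta\mathbb Z$. By \eqref{iso}, applied conditionally on $Y$, the law of $(H(Y,Z),V)$ lies in $\mathcal D$. Conditional expectation is the best approximation in $L^2$, so \eqref{approx} and weak convergence give
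\[
\E|F-H(Y,Z)|\le\big(\E|F-P(Y,Z)|^2\big)^{1/2}\le\zeta .
\]
Since $V$ is a bounded measurable function of $Y$, there is an $i$ with $\E|G_i(Y)-V|\le\zeta$. The pairs $(u,G_i(q))$ are uniformly bounded and converge in law to $(F,G_i(Y))$, so they also converge in $\mathsf W$. Thus $\mathsf W(\mathrm{law}(u,G_i(q)),\mathcal D)<3\zeta$ for infinitely many $\nu$. But $G_i(q)\in\mathcal E_{d_\nu,\nu}$ for all large $\nu$. This contradicts the choice of $u_\nu$ and proves the claim.

\medskip\noindent\emph{Step 5: discretization.} Fix $\nu$ as in the claim. The space $V_d(m-1,\nu)$ has dimension at most $(1+\nu d)^{m-1}$, and only finitely many Lipschitz functions $G_i$ occur. By the volume bound for nets of Euclidean balls, $\mathcal E_{d,\nu}$ has a $\zeta$-net in $L^1(\lambda)$ with at most $\exp(Ad^{m-1})$ elements. Let $\mathcal G_d$ be obtained by rounding the values of these functions to $\eta\mathbb Z$.

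Given $u$, there are an element $g'$ of the net and a coupling of $(u,g')$ with a pair $(F,V)$ satisfying \eqref{defD}, such that $\E(|u-F|+|g'-V|)<4\zeta$. Let $g\in\mathcal G_d$ be the rounding of $g'$. By Markov's inequality, outside an event of probability at most $8\zeta/\eta=\eta/2$, we have $|u-F|<\eta/2$ and $g=V$. Therefore
\begin{align*}
\lambda\big(g\in I,\ \pm(u-g)>t+\eta\big)
&\le\PP\big(V\in I,\ \pm(F-V)>t+\eta/2\big)+\eta/2\\
&\le\Psi(\kappa t)\,\PP(V\in I)+\eta/2\le\Psi(\kappa t)\,\lambda(g\in I)+\eta .
\end{align*}
This is \eqref{eqconc}.\qed

\section{Proofs of Theorem \ref{main}, Corollary \ref{coro} and Theorem \ref{hardthm}}

\subsection{Upper bounds}\label{upper}

Fix $0<\eta<r$, and take $\mathcal G_d$ from Theorem~\ref{conc} with $R=3r$. Let $\mathcal F_d$ consist of the classifiers $\one_{g>0}$, $\one_{g>r}$ and $\one_{g\ge-r}$ with $g\in\mathcal G_d$. Let $\hat h_S$ minimize the number of training errors over $\mathcal F_d$. By Hoeffding's inequality,
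\begin{equation}\label{erm}
\E\,\mu(\hat h_S\ne h)\le\min_{f\in\mathcal F_d}\mu(f\ne h)+\sqrt{2\log(2|\mathcal F_d|)/n}.
\end{equation}
The last term tends to zero when $n/d^{m-1}\to\infty$. If the labels are noisy and $h$ is the Bayes classifier, then the excess risk of any $f$ is at most $\mu(f\ne h)$. So in that case the right-hand side of \eqref{erm} bounds the expected excess risk.

Let $u:=[(2h-1)\dist(\cdot,\partial\Omega)]_{-3r}^{3r}$. This function is $1$-Lipschitz, because every segment from $\Omega$ to $\X\setminus\Omega$ meets $\partial\Omega$. Choose $g$ for $u$ by Theorem~\ref{conc}, and put $\beta:=\Psi(\kappa(r-\eta))+2\eta$.

Outside $B^h_r$, the classifier $\one_{g>0}$ can only be wrong on
\[
\{g\le0,\ u-g>r\}\cup\{g>0,\ g-u>r\}.
\]
By \eqref{eqconc} with $I=(-\infty,0]$ and $I=(0,\infty)$, this set has Lebesgue measure at most $\beta$. Hence
\[
\min_{f\in\mathcal F_d}\mu(f\ne h)\le\mu(B_r^h)+L\beta .
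\]
Letting $d\to\infty$ and then $\eta\to0$ proves Theorem~\ref{main}~i) for $\gamma\ge1$. With $r=\rho$, it proves Theorem~\ref{hardthm}~i).

For $\gamma<1$, we use the other two classifiers. The set $\{|u-g|>r\}$ has Lebesgue measure at most $2\beta$. Outside it, $\one_{g>r}$ can only be wrong on $B^h_{2r}\cap\Omega$, and $\one_{g\ge-r}$ can only be wrong on $B^h_{2r}\setminus\Omega$. So one of them has error at most
\[
\tfrac12\mu(B_{2r}^h)+2L\beta\le2^{\gamma-1}Cr^\gamma+2L\beta .
\]
This completes the proof of Theorem~\ref{main}~i).

\subsection{Lower bound for horizon functions}

Fix $0<r\le1/24$. Let $a'$ be the minimum that appears in Theorem~\ref{main}~ii), and let $0<a<a'$. Put $\gamma':=\max\{1,\gamma\}$ and $r':=r/\sqrt{1+144r^2}$. On the interval $1/12\le x_d\le1/6$, set
\[
v:=2-12x_d\in[0,1],\qquad w(x_d):=12\gamma'v^{\gamma'-1},
\]
and let $w=0$ elsewhere. Under $w$, the variable $v$ has distribution function $s^{\gamma'}$ on $[0,1]$.

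With $u_\theta$ from Construction~\ref{constr}, let $h_\theta$ be the horizon function of
\[
b_\theta(z):=\Big[\frac{1+u_\theta(z)/r}{12}\Big]_0^{1/4}.
\]
If $s_\theta=1$, then $b_\theta>1/6$. If $s_\theta=-1$, then $b_\theta=0$. Hence $1-2h_\theta=s_\theta$ wherever $ws_\theta\ne0$.

Let $\Theta_d$ be the event that both numbers $a\lambda(s_\theta=\pm1)/\Psi(\kappa r)$ are at most $a'$. By Lemma~\ref{lowlem}, its probability tends to $1$. For $\theta\in\Theta_d$, give $\mu_\theta$ the density
\begin{equation}\label{density}
\frac{a\,w(x_d)\,|s_\theta(z)|}{\Psi(\kappa r)}\qquad\text{on }\{x_d\le1/2\}.
\end{equation}
This part has mass at most $2a'\le1$ and density at most $12\gamma'a/\Psi(\kappa r)\le L$. Spread the remaining mass uniformly on $\{x_d>1/2\}$, where the density is then at most $2\le L$. So \ref{dens} holds.

It remains to check \ref{marg}. For $\varepsilon\ge1/4$, it holds because $C\ge4^\gamma$. For $\varepsilon<1/4$, only the part \eqref{density} matters. The graph of $b_\theta$ is contained in the union of $\{x_d=0\}$, $\{x_d=1/4\}$ and the zero set of
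\[
x\mapsto u_\theta(z)-r(12x_d-1).
\]
This function is $\sqrt{1+144r^2}$-Lipschitz, and it equals $u_\theta(z)-r(1-v)$ on the support of $w$. That support is at distance at least $1/12\ge2r$ from the two hyperplanes. So the distance from a point of it to the graph is at least $r'v$ if $s_\theta=1$, and at least $r'(2-v)$ if $s_\theta=-1$. The mass within distance $\varepsilon$ of the graph is therefore at most $a'\Lambda(\varepsilon/r')$, where
\[
\Lambda(s):=\begin{cases}s^{\gamma'}&\text{if }0\le s\le1,\\ 2-(2-s)^{\gamma'}&\text{if }1\le s\le2,\\ 2&\text{if }s\ge2.\end{cases}
\]
We have $c_\gamma\Lambda(s)\le s^\gamma$. For $\gamma\ge1$, this follows from $s^\gamma+(2-s)^\gamma\ge2$ on $[0,2]$. For $\gamma<1$, it is the inequality $2^{\gamma-1}\min\{s,2\}\le s^\gamma$. Since $a'\le c_\gamma C(r')^\gamma$, the mass is at most $C\varepsilon^\gamma$.

Thus $(h_\theta,\mu_\theta)\in\Phor$, and Lemma~\ref{lowlem} gives $\liminf_d\I_n(\Phor)\ge a$. Letting $a\to a'$ proves Theorem~\ref{main}~ii).

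\subsection{Asymptotics}

Let $r_m:=\sqrt{\gamma\log m}/\kappa$. Then $\Psi(\kappa r_m)\le m^{-\gamma/2}=o(r_m^\gamma)$, so the upper bound in Theorem~\ref{main} is at most $(1+o(1))c_\gamma Cr_m^\gamma$. For fixed $0<t<1$, we have $\Psi(\kappa tr_m)=m^{-t^2\gamma/2+o(1)}$, which is much larger than $r_m^\gamma$. Taking $r=tr_m$ shows that the lower bound is at least $(1-o(1))t^\gamma c_\gamma Cr_m^\gamma$. Both bounds apply to $n=\lceil d^{m-1/2}\rceil$, so the lower one does not exceed the upper one. Letting $t\to1$ proves \eqref{rate}.

For Corollary~\ref{coro}, fix $t>0$ and put
\[
m:=\big\lceil2t\pi^{-2}(c_\gamma C/\delta)^{2/\gamma}\log(1/\delta)\big\rceil .
\]
As $\delta\to0$, we have $\log m\sim(2/\gamma)\log(1/\delta)$, so \eqref{rate} equals $(1+o(1))t^{-\gamma/2}\delta$. Take $n=\lceil d^{m-1/2}\rceil$, and recall that $\I_n$ is nonincreasing in $n$. For small $\delta$ and then large $d$, we get $N_\delta(\mathcal Q_d)\le d^m$ if $t>1$, and $N_\delta(\mathcal Q_d)\ge d^{m-1}$ if $t<1$.\qed

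\subsection{Lower bounds for a hard margin}

We use Construction~\ref{constr} with $r=\rho$. Every point with $s_\theta\ne0$ is at distance greater than $\rho$ from $\{u_\theta=0\}$.

For Theorem~\ref{hardthm}~ii), let $h_\theta:=\one_{u_\theta(z)\le0}$, and let $\mu_\theta$ be uniform on $\{s_\theta\ne0\}\times[0,1]$. Then \ref{hard} holds. The value of the density converges in probability to $1/(2\Psi(\kappa\rho))$, which is less than $L$. So Lemma~\ref{lowlem} applies with $w=1$ and any $a<1/2$.

For iii), let $h_\theta(x)=1$ if and only if $u_\theta(z)\le0$ or $x_d\ge3/8$. Take $w=4\cdot\one_{[0,1/4)}$ and $a<\min\{1/2,\beta_m/4\}$. Define $\mu_\theta$ by \eqref{density}, with the remaining mass uniform on $\{x_d>1/2\}$. With probability tending to $1$, this is a probability measure satisfying \ref{dens}. The decision boundary lies in
\[
\{u_\theta=0,\ x_d\le3/8\}\cup\{x_d=3/8\},
\]
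so \ref{hard} holds because $\rho\le1/8$. Lemma~\ref{lowlem} again gives the lower bound $a$.

The last assertion of the theorem follows from i) and ii), since $\beta_{m_*}>1/2>\beta_{m_*+1}$.\qed

\section{Proof of Theorem \ref{curse}}

\subsection{The convex estimator}

Let $P_t=e^{t\Delta}$ be the Neumann heat semigroup on $\X$. Put $s:=2h-1$, and let $u$ be the truncated signed distance from Section~\ref{upper}. For $v_t:=P_t(1-h)$ and $a>0$,
\[
\frac d{dt}\int e^{2au}v_t^2=-2\int e^{2au}|\nabla v_t|^2-4a\int e^{2au}v_t\,\nabla u\cdot\nabla v_t\le2a^2\int e^{2au}v_t^2 .
\]
As $u\le0$ outside $\Omega$, it follows that $\int_{u>r}v_t^2\le e^{2a^2t-2ar}\lambda(\X\setminus\Omega)$. On $\{u>r\}$ we have $s-P_ts=2v_t$. We take $a=r/(2t)$ and argue symmetrically on $\{u<-r\}$. This gives
\[
\int_{|u|>r}(s-P_ts)^2\le4e^{-r^2/(2t)} .
\]

Let $g$ be the projection of $P_ts$ onto $E_M$. Then $\norm g_2\le1$ and $\norm{P_ts-g}_2\le e^{-\pi^2Mt}$. Choose $t=r/(2\pi\sqrt M)$. Since $|P_ts|\le1$ and $\norm\cdot_{L^1(\mu)}\le\sqrt L\norm\cdot_2$,
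\[
\norm{s-g}_{L^1(\mu)}\le2\mu(B^h_r)+3\sqrt L\,e^{-\pi r\sqrt M/2}.
\]

The dimension $D$ of $E_M$ is at most $\binom{d+M}M$, and $\int\sum_{|\bk|^2\le M}e_\bk^2\,d\mu\le LD$. By the Cauchy--Schwarz inequality, the Rademacher average of the unit ball of $E_M$ is at most $\sqrt{LD/n}$. Symmetrization and contraction \citep[Chapter 11]{BLM} then give
\[
\E\norm{s-\hat g}_{L^1(\mu)}\le\norm{s-g}_{L^1(\mu)}+2\sqrt{LD/n}.
\]
Since $\one_{\hat h_S\ne h}\le|s-\hat g|$, part i) follows.

\subsection{Many separated cells}\label{cells}

A ball of radius $R:=\sqrt k/12$ in $\R^k$ has volume at most $(2\pi e/144)^{k/2}\le e^{-k}$. Let $y_1,y_2,\dots$ be independent and uniform on a cube that contains the $(R+3/4)$-neighborhood of $[0,1]^k$. Define
\[
A_j:=\big\{z\in[0,1]^k:\ |z-y_j|\le R\ \text{ and }\ |z-y_i|>R+3/4\text{ for all }i<j\big\}.
\]
Different cells $A_j$ are at distance at least $3/4$. A point $z$ lies in a cell exactly when the first center within $R+3/4$ of $z$ is within $R$ of $z$. This has probability $(1+9/\sqrt k)^{-k}\ge e^{-9\sqrt k}$. So we can fix finitely many such cells with total volume at least $\frac12e^{-9\sqrt k}$.

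Let $\mu$ be uniform on the union of the columns $A_j\times[0,1]^{d-1-k}\times[1/4,3/4]$. Its density is at most $4e^{9\sqrt k}\le L$, and each column has mass at most $2e^{9\sqrt k-k}$. For any union $U$ of cells, put
\[
b_U(z):=\big[2-4\dist((z_1,\dots,z_k),U)\big]_0^1 .
\]
This function is $4$-Lipschitz. It equals $1$ within distance $1/4$ of $U$, and $0$ within distance $1/4$ of the other cells. Hence the columns are at distance at least $1/4$ from its graph. As $C\ge4^\gamma$, the corresponding pair lies in $\Phor$.

Include each cell in $U$ independently with probability $1/2$. The labels of the columns are then independent fair bits. With probability at least $1-2ne^{9\sqrt k-k}$, a test point falls in a column that contains no training point. In that case every estimator errs with conditional probability $1/2$. This proves ii).

\subsection{The threshold}

Suppose that $\log L_d=o(\sqrt d)$. Fix $r$ with $2Cr^\gamma\le\delta/3$. Some $M=O((\log L_d)^2)=o(d)$ makes the second term in i) at most $\delta/3$. Then $\binom{d+M}M=e^{o(d)}$, so $e^{o(d)}$ samples suffice.

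Otherwise, $\log L_d\ge c\sqrt d$ along a subsequence, for some $c>0$. Along it, ii) applies with $k\ge c'd$ for some $c'>0$. This gives $N_\delta(\mathcal Q_d)\ge(\frac12-\delta)e^{k-9\sqrt k}$, which is exponential in $d$.\qed

\section{Proof of Theorem \ref{sq}}

We use the existence of low-density parity-check codes of linear distance \citep{Gallager}, in the following form. There is a $c_0>0$ such that, for every large multiple $k$ of $30$, some $k\times(k/10)$ matrix $\mathsf H$ with entries in $\{0,1\}$ has three ones in each row, and any $t:=\lfloor c_0k\rfloor$ of its rows are linearly independent modulo $2$. These rows are then also independent over $\R$.

Let $k$ be the largest multiple of $30$ with $2e^{144\rho\sqrt k}\le L$. If $L_0$ is large enough, then $\mathsf H$ exists, $\sqrt k\ge144$, and $k\ge c_1(\log L)^2/\rho^2$ for an absolute constant $c_1>0$.

\medskip\noindent\emph{Two separated sets with uniform marginals.} Let $\mathbb T:=\R/\mathbb Z$, and let $\mathbb H:=\mathsf H\,\mathbb T^{k/10}$, a closed subgroup of $\mathbb T^k$. The function $\varrho(x):=\dist_{\mathbb T^k}(x,\mathbb H)$ is $1$-Lipschitz on $[0,1]^k$. Let $R$ be a median of $\varrho$.

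The image of the grid of mesh $1/36$ in $\mathbb T^{k/10}$ is a $(\sqrt k/24)$-net of $\mathbb H$. Thus $\{\varrho\le\sqrt k/24\}$ is covered by $36^{k/10}$ balls of radius $\sqrt k/12$. By the volume bound of Section~\ref{cells}, its measure is at most $36^{k/10}e^{-k}<1/2$. Hence $R\ge\sqrt k/24$.

The quotient $\mathbb T^k/\mathbb H$ is a flat torus of dimension at most $k$, and $\varrho$ is the distance to its origin. So $\varrho$ is distributed as the length of a uniform point in the Voronoi cell of a lattice. This cell is convex and contains $0$. By scaling, $\lambda(\varrho\le sR)\ge s^k\lambda(\varrho\le R)$ for $0<s<1$. The sets $A_0:=\{\varrho\le R-3\rho\}$ and $A_1:=\{\varrho\ge R\}$ therefore satisfy
\[
\lambda(A_0)\ge\tfrac12\big(1-72\rho/\sqrt k\big)^k\ge\tfrac12e^{-144\rho\sqrt k}\ge1/L,\qquad\lambda(A_1)\ge\tfrac12 .
\]
For $y\in\{0,1\}$, let $f_y:=\one_{A_y}/\lambda(A_y)\le L$. Both densities are invariant under translation by $\mathbb H$. The projection of $\mathbb H$ to any $t$ coordinates is onto. So their marginals on any $t$ coordinates are uniform.

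\medskip\noindent\emph{An orthogonal family.} For a $k$-element set $J\subset\{1,\dots,d\}$, let $h_J(x):=\one_{\varrho(x_J)\ge R-3\rho/2}$, and let $\mu_J$ have density $(f_0(x_J)+f_1(x_J))/2$. This pair lies in $\Phard$. The law of $(x,h_J(x))$ has density $\phi_J(x,y)=f_y(x_J)$ with respect to $\bm\lambda$, and $\norm{\phi_J-1}_{L^2(\bm\lambda)}^2\le L$.

If $|J\cap J'|\le t$, then conditioning on $y$ and $x_{J\cap J'}$ shows that $\phi_J-1$ and $\phi_{J'}-1$ are orthogonal. A greedy choice gives a family $\mathcal J$ of sets with pairwise intersections of size at most $t$, and with
\[
|\mathcal J|\ge\binom dk\Big/\bigg(\binom k{t+1}\binom{d-t-1}{k-t-1}\bigg)\ge c_k\,d^{t+1}.
\]
By Bessel's inequality, for each query $\psi$ there are at most $L/\tau^2$ sets $J\in\mathcal J$ with $|\int\psi\,(\phi_J-1)\,d\bm\lambda|>\tau$.

\medskip\noindent\emph{Counting queries.} For each $J$, answer a query $\psi$ by $\int\psi\,d\bm\lambda$ whenever this is valid, and by its exact value otherwise. Fix the randomness of the algorithm, and consider the run in which every answer is $\int\psi\,d\bm\lambda$. Let $\hat h$ be its output, and append the query $\one_{\hat h(x)\ne y}$, whose $\bm\lambda$-integral is $1/2$.

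For all but $(Q+1)L/\tau^2$ sets $J\in\mathcal J$, all these answers are valid. For those $J$, the algorithm outputs $\hat h$, and its error is at least $1/2-\tau$. Averaging over the randomness gives $(Q+1)L/\tau^2\ge|\mathcal J|/2$. Since $t+1>c_0c_1(\log L)^2/\rho^2$, the theorem follows with $c=c_0c_1$.\qed

\end{document}
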